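\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Exact conditions for unbiasedness and optimal rates for principal support matrix machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal support matrix machine (PSMM) reduces the dimension of a matrix predictor by fitting rank-one classifiers. Its known guarantee is that global population minimizers are unbiased under a bilinearity condition. We show that the PSMM is unbiased for all regressions of structural dimension at most $(r,r)$, $r\ge2$, if and only if the predictor has Kronecker covariance and satisfies linearity in each mode. In that case one update from any starting point is already unbiased. For a given regression, we prove exact unbiasedness under a condition weaker than bilinearity. For sub-Gaussian $d_1\times d_2$ predictors, we bound the error of every iterate of the sample algorithm, with no assumption on Hessians, densities or uniqueness. A deflated PSMM recovers the central subspace and its dimensions in polynomial time at the minimax rate $\sigma^{-1}\sqrt{(d_1+d_2)/n}$, where $\sigma$ is the signal strength. The characterization and the rate extend to tensors.
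\end{abstract}

\section{Introduction}

Many studies record one matrix per subject, such as channels by time points in electroencephalography. A $d_1\times d_2$ matrix often has more entries than the study has subjects. It is therefore important to know when a method can find the relevant rows and columns from a sample whose size is of order $d_1+d_2$.

Let $X\in\R^{d_1\times d_2}$ be a predictor and $Y\in\R$ a response. We seek $U\in\R^{d_1\times r_1}$ and $V\in\R^{d_2\times r_2}$, of full column rank, such that
\begin{equation}\label{eq:sdr}
Y\indep X\mid U^TXV.
\end{equation}
The smallest pair $\spn(U)\times\spn(V)$ with this property is the central subspace \citep{li2010,lee2023}. We assume that it exists whenever we refer to it.

\citet{lee2023} proposed the PSMM, which slices the response and fits a support vector machine with normal matrix $uv^T$ to each slicing. Theorem~1 of that paper states that if $\E(X\mid U^TXV)$ is bilinear, then global minimizers of the population objective lie in the central subspace. This leaves three questions. Is bilinearity needed? Does the conclusion apply to the points that the nonconvex algorithm actually computes? How large is the error in a finite sample? We answer all three. The last one, together with consistent selection of $(r_1,r_2)$, was left open in Section~6 of \citet{lee2023}.

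\subsection{Related works and our contribution}

\paragraph{Unbiasedness.}
Convexity proofs of unbiasedness go back to \citet{liduan1989}. They were applied to the principal support vector machine (PSVM) by \citet{li2011} and to matrices by \citet{lee2023}, and our sufficiency proofs start from the same idea. Theorem~\ref{thm:iff} supplies a converse, in the spirit of the characterization of spherical laws by \citet{eaton1986}. It also shows that unbiasedness of global minimizers in all regressions forces unbiasedness of every stationary point. Theorem~\ref{thm:pair} contains Lee's theorem and covers predictors that violate even the usual linearity condition.

\paragraph{Convergence of support machines.}
The root-$n$ theory of the PSVM \citep{li2011} is for fixed dimension. Like that of \citet{koo2008}, it expands the objective around a minimizer with a nonsingular Hessian. \citet{lee2023} sketches this argument for the PSMM, assuming a positive definite Hessian in $(u,v,t)$. That assumption fails at every nonzero minimizer, because the objective is constant along $(cu,v/c,t)$. Minimizers need not be isolated even after the scale is fixed (Section~\ref{sec:rank}). Theorem~\ref{thm:sample} avoids the expansion by bounding the distance to the central subspace directly.

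\paragraph{Dimension folding and optimal rates.}
Inverse regression for matrices and tensors is due to \citet{li2010} and \citet{ding2015}; the latter use linearity conditions in each mode. \citet{wang2022} and \citet{kapla2025} give asymptotic theory for likelihood-based methods, and \citet{lin2025} study nonlinear reductions. For unstructured vector predictors, the minimax theory of \citet{lin2021} and \citet{huang2023} gives an error of order $\sqrt{d_1d_2/n}$ at fixed signal strength. \citet{plan2017} obtain the order $\sqrt{(d_1+d_2)/n}$ for a single low-rank index and a known Gaussian design. Theorems~\ref{thm:deflate} and~\ref{thm:minimax} allow several indices, non-Gaussian predictors, unknown covariance factors and unknown $(r_1,r_2)$. To our knowledge they are the first minimax results for model~\eqref{eq:sdr}. They give separate rates for rows and columns, as \citet{cai2018} do in matrix denoising.

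\subsection{Notation and organization}

Throughout, $X$ has finite second moments and nonsingular covariance. All procedures center the data, so we take $\E X=0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and put
\[
\ip AB=\tr(A^TB),\qquad \ip AB_\Sigma=\operatorname{Cov}(\ip AX,\ip BX).
\]
Let $\cR_m$ be the set of matrices of rank at most $m$. For a pair $(U,V)$, let $\cW=\{UAV^T:A\in\R^{r_1\times r_2}\}$, and let $\Pi$ be the $\Sigma$-orthogonal projection onto $\cW$. Let $P$ and $Q$ be the orthogonal projections onto $\spn(U)$ and $\spn(V)$.

The covariance is \emph{Kronecker} if $\operatorname{Var}(\operatorname{vec}X)=\Sigma_2\otimes\Sigma_1$. We can then \emph{standardize}, replacing $(X,U,V)$ by $(\Sigma_1^{-1/2}X\Sigma_2^{-1/2},\Sigma_1^{1/2}U,\Sigma_2^{1/2}V)$.

\begin{defn}
At a pair $(U,V)$, the predictor satisfies
\begin{itemize}
\item \emph{linearity} if $\E(\ip BX\mid U^TXV)=\ip{\Pi B}X$ for all $B$;
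\item \emph{bilinearity} if $\E(X\mid U^TXV)=A_1U^TXVA_2^T$ for some fixed $A_1,A_2$;
\item \emph{mode-wise linearity} if its covariance is Kronecker and, after standardization, $\E(X\mid PX)=PX$ and $\E(X\mid XQ)=XQ$.
\end{itemize}
\end{defn}

Bilinearity implies linearity. The identity $X=PXQ+(I-P)X+PX(I-Q)$ shows that mode-wise linearity implies bilinearity. Together with \eqref{eq:sdr}, mode-wise linearity also gives
\begin{equation}\label{eq:mode}
\E\{(I-P)X\mid Y,PX\}=0,\qquad \E\{X(I-Q)\mid Y,XQ\}=0.
\end{equation}
It holds at every pair for elliptical laws with Kronecker covariance, including the matrix normal.

Section~\ref{sec:pop} treats the population problem and Section~\ref{sec:est} the sample problem. Section~\ref{sec:tensor} covers tensors, and Section~\ref{sec:disc} discusses limitations.

\section{Unbiasedness at the population level}\label{sec:pop}

A \emph{slicing} is a function $\tilde Y$ of $Y$ with values in $\{-1,0,1\}$. For $\lambda>0$ and class weights $w=w(\tilde Y)\in[0,2]$, define
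\[
L(B,t)=\|B\|_\Sigma^2+\lambda\,\E\big[w\,\{1-\tilde Y(\ip BX-t)\}_+\big].
\]
The PSMM takes $w\equiv1$ and minimizes $L$ over $\cR_1\times\R$. A \emph{row update} from $v\ne0$ is a minimizer of $(u,t)\mapsto L(uv^T,t)$, and column updates are defined likewise. The algorithm alternates between the two. A point with $uv^T\neq0$ is \emph{stationary} if it is both a row and a column update. By convexity in each block, every nonzero local minimizer is stationary.

The central subspace is unknown in practice, so we first ask which predictors make the PSMM unbiased wherever that subspace lies.

\begin{thm}\label{thm:iff}
Let $w\equiv1$. Fix $\lambda>0$ and $2\le r<\min(d_1,d_2)$, and consider pairs $(U,V)$ with $r_1=r_2=r$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every pair and every mean-zero response $Y=\tilde Y\in\{-1,1\}$ satisfying \eqref{eq:sdr}, some minimizer $(B,t)$ of $L$ over $\cR_1\times\R$ has $B\in\cW$.
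\item[(b)] For every pair, every response satisfying \eqref{eq:sdr} and every slicing, all row updates have $u\in\spn(U)$ and all column updates have $v\in\spn(V)$.
\item[(c)] Bilinearity holds at every pair.
\item[(d)] The covariance is Kronecker, and mode-wise linearity holds at every pair.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (d) and standardize. Jensen's inequality given $(Y,PX)$, together with \eqref{eq:mode}, yields
\[
L(uv^T,t)\ge L(Puv^T,t)+\|(I-P)u\|^2\|v\|^2.
\]
The same holds for columns, which proves (b). In the setting of (a), $L$ is continuous and coercive, so a minimizer exists. It is either zero or stationary, so (b) implies (a). We noted that (d) implies (c). That (c) implies (a) is Lee's theorem, and also follows from Theorem~\ref{thm:pair} below. It remains to derive (d) from (a).

\emph{Step 1: weak signals.} Fix a pair. For a bounded mean-zero function $g$ of $U^TXV$, define the matrix $G_g$ by $2\ip{G_g}B_\Sigma=\lambda\E(g\ip BX)$ for all $B$. For small $\eta>0$, let $\tilde Y\in\{-1,1\}$ have $\E(\tilde Y\mid X)=\eta g$. The identity
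\begin{equation}\label{eq:hinge}
\{1-z\}_+=1-z+\{z-1\}_+
\end{equation}
gives
\[
L(\eta B,t)=\lambda+\eta^2\big(\|B-G_g\|_\Sigma^2-\|G_g\|_\Sigma^2\big)+\lambda\E\{\tilde Y(\eta\ip BX-t)-1\}_+.
\]
The last term is nonnegative. For fixed $B$ and $t=0$, it is at most
\[
\lambda\eta^2\,\E\big[\ip BX^2\one\{|\ip BX|>1/\eta\}\big]=o(\eta^2).
\]
By (a) there is a minimizer $(\eta B_\eta,t_\eta)$ with $B_\eta\in\cR_1\cap\cW$. Thus $\|B_\eta-G_g\|_\Sigma^2\le\|B-G_g\|_\Sigma^2+o(1)$ for each $B\in\cR_1$. Letting $\eta\to0$, we obtain
\begin{equation}\label{eq:dist}
\dist_\Sigma(G_g,\cR_1\cap\cW)=\dist_\Sigma(G_g,\cR_1).
\end{equation}

\emph{Step 2: linearity.} The matrices $G_g$ form a linear space $\cW'$. It contains $\cW$: if $B\in\cW$ and $g$ runs through centered truncations of $2\ip BX/\lambda$, then $G_g\to B$.

Suppose $G\in\cW'$ is $\Sigma$-orthogonal to $\cW$. By \eqref{eq:dist}, zero is a nearest point to $G$ in $\cR_1$. Then $G$ is $\Sigma$-orthogonal to every rank-one matrix, so $G=0$. Hence $\cW'=\cW$, and $\E(g\ip{B-\Pi B}X)=0$ for all $g$ and $B$. This is linearity.

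\emph{Step 3: the covariance factors.} Take nonzero $u\in\spn(U)$ and $v\in\spn(V)$. Near $B_0=uv^T$, the set $\cR_1\cap\cW$ is a smooth manifold with tangent space
\[
\mathcal T=\{u'v^T+uv'^T:u'\in\spn(U),\ v'\in\spn(V)\}.
\]
Let $N\in\cW$ be $\Sigma$-orthogonal to $\mathcal T$. There is a constant $b$ such that
\[
|\ip N{B-B_0}_\Sigma|\le b\|B-B_0\|_\Sigma^2\qquad\text{for all }B\in\cR_1\cap\cW.
\]
This follows from smoothness near $B_0$ and from the Cauchy--Schwarz inequality elsewhere. So for small $\theta>0$, the matrix $B_0$ is nearest to $B_0+\theta N$ in $\cR_1\cap\cW$. By \eqref{eq:dist} it is also nearest in $\cR_1$.

For each $a\in\R^{d_1}$, the line through $B_0$ in direction $av^T$ lies in $\cR_1$. Therefore $\ip N{av^T}_\Sigma=0$. Since $N$ was arbitrary, $\Pi(av^T)\in\mathcal T$. It follows that $\Pi(av^T)z\in\spn(u)$ whenever $z^Tv=0$. This is true for every nonzero $u\in\spn(U)$, and $r\ge2$, so $\Pi(av^T)z=0$. Thus
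\[
\Pi(av^T)=(P_va)v^T.
\]
Here $P_v$ must be the orthogonal projection onto $\spn(U)$ for the inner product $(a,a')\mapsto\ip{av^T}{a'v^T}_\Sigma$. In particular, it does not depend on $V$.

Any two linearly independent vectors $v,v'$ lie in some $\spn(V)$. Additivity of $\Pi$ gives $(P_va)v^T+(P_{v'}a)v'^T=(P_{v+v'}a)(v+v')^T$, so $P_v=P_{v'}$. Define $\Sigma_1$ by $a^T\Sigma_1a'=\ip{ae_1^T}{a'e_1^T}_\Sigma$. Then for all $U$ and $v$, the map $P_v$ is the $\Sigma_1$-orthogonal projection onto $\spn(U)$.

Now let $a^T\Sigma_1a'=0$, and let $v,v'$ be arbitrary. Since $2\le r<d_1$, we can choose $\spn(U)$ containing $a'$ and $\Sigma_1$-orthogonal to $a$, and $\spn(V)$ containing $v$ and $v'$. Then $\Pi(av^T)=0$ and $a'v'^T\in\cW$, so $\ip{av^T}{a'v'^T}_\Sigma=0$. A bilinear form in $(a,a')$ that vanishes on all orthogonal pairs is a multiple of the inner product. Hence
\[
\ip{av^T}{a'v'^T}_\Sigma=(a^T\Sigma_1a')\,k(v,v')\qquad\text{for all }a,a',v,v'.
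\]
Taking $a=a'$ shows that $k$ is an inner product. The covariance is Kronecker.

\emph{Step 4: mode-wise linearity.} Standardize, so that $\Pi B=PBQ$. Any matrix $T=UA$ with $A\in\R^{r\times d_2}$ has rank at most $r$. So $\ip TX$ is a function of $U^TXV'$ for some $V'$ with $r$ columns. Step~2 at $(U,V')$ gives
\[
\E\{(I-P)Xe^{i\ip TX}\}=0.
\]
As this holds for all $A$, uniqueness of Fourier transforms yields $\E\{(I-P)X\mid U^TX\}=0$. Columns are symmetric.
\end{proof}

A subspace of dimension at most $r$ is the intersection of the $r$-dimensional subspaces containing it. So (b) places every stationary point in the central subspace whenever the structural dimensions are at most $r$.

In the other direction, a normal predictor with non-Kronecker covariance satisfies linearity at every pair. Yet by Theorem~\ref{thm:iff} it admits a binary response for which \emph{every} PSMM minimizer is biased.

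For one given regression, less than bilinearity is needed.

\begin{defn}
Condition $\mathrm B(m,\rho)$ holds at $(U,V)$ if, for each nonzero $B\in\cR_m$, there is $B'\in\cR_m\cap\cW$ with $\|B'\|_\Sigma\le\|B\|_\Sigma$ and
\[
\big\|\E(\ip{B-B'}X\mid U^TXV)\big\|_{L^2}\le\rho\,\|B-B'\|_\Sigma^2/\|B\|_\Sigma.
\]
\end{defn}

\begin{thm}\label{thm:pair}
Assume \eqref{eq:sdr} and $\mathrm B(m,\rho)$. If $(B,t)$ minimizes $L$ over $\cR_m\times\R$, with $B\ne0$ and $2\rho(1+\lambda/\|B\|_\Sigma)<1$, then $B\in\cW$. Condition $\mathrm B(m,\rho)$ holds in each of the following cases.
\begin{enumerate}
\item[(i)] Bilinearity holds, $m\ge1$ and $\rho=0$.
\item[(ii)] Linearity holds, $m\ge\min(r_1,r_2)$ and $\rho=0$.
\item[(iii)] $X$ is standardized, the blocks $(I-P)XQ$ and $PX(I-Q)$ have mean zero given $U^TXV$, $m=1$, and
\[
\rho=\sup\big\{\|\E(a^TXb\mid U^TXV)\|_{L^2}:Pa=0,\ Qb=0,\ \|a\|=\|b\|=1\big\}.
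\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $A=B-B'$ and $\chi=w\tilde Y\one\{\tilde Y(\ip{B'}X-t)<1\}$. By the subgradient inequality for the hinge loss,
\begin{equation}\label{eq:Delta}
L(B,t)-L(B',t)\ge\Delta:=\|A\|_\Sigma^2+2\ip A{B'}_\Sigma-\lambda\E(\chi\ip AX).
\end{equation}
Both $\chi$ and $\ip{B'}X$ are functions of $(Y,U^TXV)$. By \eqref{eq:sdr}, we may replace $\ip AX$ in the last two terms by its conditional mean given $U^TXV$. Since $|\chi|\le2$,
\begin{equation}\label{eq:growth}
\Delta\ge\{1-2\rho(1+\lambda/\|B\|_\Sigma)\}\,\|A\|_\Sigma^2.
\end{equation}
Optimality of $(B,t)$ forces $A=0$.

In cases (i) and (ii), take $B'=\Pi B$. In (i) it equals $UA_1^TBA_2V^T\in\cR_m$, and in (ii) we have $\cW\subset\cR_m$. In case (iii), write $B=suv^T$ with $s>0$ and unit vectors $u,v$, and take $B'=PBQ$. Let $y=\|(I-P)u\|$ and $z=\|(I-Q)v\|$. The conditional mean of $\ip AX$ has $L^2$ norm at most $\rho syz$, whereas $\|A\|_F^2=s^2(y^2+z^2-y^2z^2)\ge s^2yz$.
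\end{proof}

Lee's theorem is case (i) with $m=1$ and $w\equiv1$. Case (ii) shows that raising the rank removes the need for Kronecker covariance, and that $r\ge2$ is necessary in Theorem~\ref{thm:iff}. Case (iii) requires only $r_2(d_1-r_1)+r_1(d_2-r_2)$ conditional means to vanish, whereas linearity requires $d_1d_2-r_1r_2$.

For an example of (iii), start with independent standard normal entries. Replace $X_{22}$ by
\[
\rho(X_{11}^3-3X_{11})/\sqrt6+\sqrt{1-\rho^2}\,X_{22},
\]
and let $Y=\tilde Y=\operatorname{sign}(X_{11})$, $w\equiv1$ and $U=V=e_1$. For every $\rho\in(0,1)$ we have $\E(X_{22}\mid Y)\ne0$, so linearity fails and the inverse regression curve leaves $\cW$. On the other hand, $L(B,t)\ge\lambda-\lambda\|B\|_F$, and $\min_sL(se_1e_1^T,0)<\lambda$ does not depend on $\rho$. Minimizers therefore stay away from zero, and the PSMM is exactly unbiased for all small $\rho$.

\section{Estimation at the sample level}\label{sec:est}

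Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, and let $\E_n$ denote the sample average. We assume that
\begin{equation}\label{eq:tail}
\|A\|_\Sigma\ge\|A\|_F\ \text{ for all }A,\qquad
\E\exp\{(u^TXv)^2/\kappa^2\}\le2\ \text{ for all unit }u,v.
\end{equation}
The objectives below are equivariant under invertible row and column transformations, so \eqref{eq:tail} is needed only after some such transformation. In the Kronecker case we work in standardized coordinates and measure errors there. The procedures do not use knowledge of these coordinates. A matrix normal predictor satisfies \eqref{eq:tail} with $\kappa=2$.

For a cut point $q$, let $\tilde Y^q=\one\{Y>q\}-\one\{Y\le q\}$, and define
\[
M_q=\E(\tilde Y^qX),\qquad \hat M_q=\E_n\{\tilde Y^q(X-\bar X)\}.
\]
Let $S_n(A,A')$ be the sample covariance of $\ip AX$ and $\ip{A'}X$, with divisor $n$. For $x\ge0$, set
\[
d=d_1+d_2,\qquad \epsilon=\sqrt{(d+x)/n}.
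\]

\subsection{Uniform bounds and the flip-flop algorithm}

\begin{lem}\label{lem:uniform}
Assume \eqref{eq:tail} and $\epsilon\le1$. There is $C_0=C_0(\kappa,m)$ such that, with $\delta=C_0\epsilon$ and with probability at least $1-e^{-x}$,
\begin{align}
|S_n(A,A')-\ip A{A'}_\Sigma|&\le\delta\|A\|_\Sigma\|A'\|_\Sigma,\label{eq:E1}\\
\big|(\E_n-\E)\big[\one\{Y\in J,\ \ip BX<t\}\ip AX\big]\big|&\le\delta\|A\|_\Sigma,\label{eq:E2}\\
|\ip{\hat M_q-M_q}A|&\le\delta\|A\|_\Sigma,\label{eq:E3}
\end{align}
for all $A,A'\in\cR_{2m}$, $B\in\cR_m$, $q,t\in\R$, and $J=(-\infty,q]$ or $(q,\infty)$.
\end{lem}

\begin{proof}
By the singular value decomposition and \eqref{eq:tail}, it suffices to treat $A=uv^T$ and $A'=u'v'^T$ with unit factors. The expressions inside the absolute values are multilinear in these factors. At the cost of a factor $2$, we may restrict the factors to $1/8$-nets of the spheres. This leaves at most $17^{2d}$ choices.

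We use two standard results.
\begin{itemize}
\item Any $\ell\ge p$ real polynomials of degree at most $K$ in $p$ variables have at most $(8eK\ell/p)^p$ sign patterns. This is Warren's bound; see \citet{goldberg1995}.
\item For a class $\mathcal D$ of sets of VC dimension at most $\nu$, $\nu\ge1$, and $\xi\in L^2$, the variable $F=\sup_{D\in\mathcal D}|(\E_n-\E)(\xi\one_D)|$ satisfies $\E F\le C\|\xi\|_{L^2}\sqrt{\nu/n}$ \citep[Theorems 2.6.4 and 2.14.1]{vdv1996}.
\end{itemize}
Let $\mathcal D$ consist of the sets in \eqref{eq:E2}. Their indicators are pointwise limits from a countable subfamily, so $F$ is measurable. The quantity $\ip B{X_i}-t$ is a quadratic polynomial in $p=md+1$ parameters. Thus $\mathcal D$ picks out at most $2(\ell+1)(16e\ell/p)^p$ subsets of $\ell\ge p$ points, and its VC dimension is at most $Cmd$.

Fix $\xi=u^TXv$. The increments of the Doob martingale of $F$ are bounded by $(|\xi_i|+\E|\xi|)/n$. They are therefore conditionally sub-Gaussian with parameter $C\kappa/n$, and
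\[
\mathbb P\big(F>\E F+C\kappa\sqrt{z/n}\big)\le e^{-z}.
\]
A union bound over the nets, with $z=x+Cd$, proves \eqref{eq:E2}. Taking $B=0$ and $t=1$, and adding or subtracting the two half-lines, gives $\|\bar X\|\le C\epsilon$ and \eqref{eq:E3}. Finally, $\ip AX\ip{A'}X$ is sub-exponential with parameter $C\kappa^2$. Bernstein's inequality, the same union bound and the bound on $\bar X$ give \eqref{eq:E1}.
\end{proof}

One pass of the flip-flop algorithm computes, in this order,
\[
\hat\Sigma_1=d_2^{-1}\E_n\{(X-\bar X)\hat\Sigma_2^{-1}(X-\bar X)^T\},\qquad
\hat\Sigma_2=d_1^{-1}\E_n\{(X-\bar X)^T\hat\Sigma_1^{-1}(X-\bar X)\}.
\]
\citet{franks2021} prove sharper bounds under normality. The next lemma suffices here and needs neither normality nor convergence of the iteration.

\begin{lem}\label{lem:flip}
Let $X$ be standardized and let \eqref{eq:E1} hold with $\delta\le1/3$. After any positive number of passes from any positive definite start, the factors can be rescaled, without changing their Kronecker product, so that $\|\hat\Sigma_k-I\|\le3\delta$ for $k=1,2$.
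\end{lem}

\begin{proof}
Write the input of the last pass as $\hat\Sigma_2^{-1}=\sum_jb_jb_j^T$. Then
\[
u^T\hat\Sigma_1u=d_2^{-1}\sum_jS_n(ub_j^T,ub_j^T).
\]
Hence $\|\hat\Sigma_1/c_1-I\|\le\delta$, where $c_1=\sum_j\|b_j\|^2/d_2$. In the same way, the new $\hat\Sigma_2$ satisfies $\|\hat\Sigma_2/c_2-I\|\le\delta$ with $c_2=\tr(\hat\Sigma_1^{-1})/d_1$. Since $(1+\delta)^{-1}\le c_1c_2\le(1-\delta)^{-1}$, the pair $(\hat\Sigma_1/c_1,c_1\hat\Sigma_2)$ has the required property.
\end{proof}

In the Kronecker case put $\|B\|_n^2=\tr(B^T\hat\Sigma_1B\hat\Sigma_2)$. Otherwise put $\|B\|_n^2=S_n(B,B)$. After enlarging $C_0$, we may assume that $\|\hat\Sigma_k-I\|\le\delta$ and that the bilinear form of $\|\cdot\|_n^2$ also satisfies \eqref{eq:E1}. From now on we argue on this event, with $\delta\le1/3$. In particular,
\begin{equation}\label{eq:two}
S_n(B,B)\le2\|B\|_n^2\qquad(B\in\cR_m).
\end{equation}

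\subsection{Error bounds for the PSMM algorithm}

With $\tilde Y=\tilde Y^q$, the sample objective is
\[
L_n(B,t)=\|B\|_n^2+\lambda\,\E_n\big[w\,\{1-\tilde Y(\ip B{X-\bar X}-t)\}_+\big].
\]
Lee's algorithm has $w\equiv1$. We also use the \emph{balanced} weights $w=1-\tilde Y\,\E_n\tilde Y$, a special case of the class weights of \citet{shin2017}. The two choices agree when the classes have equal size. The signal in slicing $q$ is
\[
\gamma^*_q=\max\{\ip{M_q}B:B\in\cR_m,\ \|B\|_\Sigma=1\}\le1.
\]
For $m=1$, the \emph{spectral start} is a maximizer of $\ip{\hat M_q}B$ over $B\in\cR_1$ with $\|B\|_n=1$. In the Kronecker case it requires one singular value decomposition.

\begin{lem}\label{lem:signal}
Use balanced weights, and let $\mathcal K\subset\cR_m$ be closed under scalar multiplication. Suppose that $\gamma=\max\{\ip{\hat M_q}B:B\in\mathcal K,\ \|B\|_n=1\}$ is positive and attained at $B_0$. If $B\in\mathcal K$ and $L_n(B,t)\le\min_\theta L_n(\theta B_0,0)$, then
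\[
\frac{\lambda\gamma}{4(1+\lambda)}\le\|B\|_n\le\lambda\gamma.
\]
\end{lem}

\begin{proof}
Since $w\tilde Y=\tilde Y-\E_n\tilde Y$, identity \eqref{eq:hinge} gives
\[
L_n(B,t)-\lambda\E_nw=\|B\|_n^2-\lambda\ip{\hat M_q}B+\lambda\E_n\big[w\{\tilde Y(\ip B{X-\bar X}-t)-1\}_+\big].
\]
This is at least $s^2-\lambda\gamma s$, where $s=\|B\|_n$. By $\{z-1\}_+\le z^2/4$ and \eqref{eq:two}, its value at $(\theta B_0,0)$ is at most $(1+\lambda)\theta^2-\lambda\gamma\theta$. Therefore $s^2-\lambda\gamma s\le-\lambda^2\gamma^2/\{4(1+\lambda)\}$, which implies both bounds.
\end{proof}

\begin{thm}\label{thm:sample}
Assume \eqref{eq:sdr} and \eqref{eq:tail}. There are $c,C>0$, depending only on $(\kappa,m)$, such that if $\epsilon\le c$, then with probability at least $1-e^{-x}$ the following hold simultaneously for all $q$, $\lambda$ and $w$.
\begin{enumerate}
\item[(a)] Under mode-wise linearity at $(U,V)$, every row update of $L_n$ from any $v$, with $s=\|uv^T\|_n>0$, satisfies
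\[
\|(I-P)u\|/\|u\|\le C\epsilon(1+\lambda/s).
\]
The analogous bound holds for column updates.
\item[(b)] Under $\mathrm B(m,\rho)$, every minimizer $(B,t)$ of $L_n$ over $\cR_m\times\R$, with $s=\|B\|_n>0$ and $\rho(1+\lambda/s)\le1/8$, satisfies
\[
\dist_\Sigma(B,\cW)/\|B\|_\Sigma\le C\epsilon(1+\lambda/s).
\]
\item[(c)] If the weights are balanced and $\gamma_q^*\ge C\epsilon$, then every global minimizer has $s>0$ and
\[
1+\lambda/s\le9(1+\lambda)/\gamma_q^*.
\]
For $m=1$, so does every alternating iterate from the spectral start.
\end{enumerate}
\end{thm}

\begin{proof}
For (a) and (b) we may remove $\bar X$ from the hinge term, since the intercept is free. In (a), put $B=uv^T$ and $B'=PB$. In (b), take $B'$ from $\mathrm B(m,\rho)$. In each case $B'$ is feasible and $\|B'\|_\Sigma\le\|B\|_\Sigma$. With $A=B-B'$, we get
\[
0\ge L_n(B,t)-L_n(B',t)\ge\Delta_n,
\]
where $\Delta_n$ is the sample version of $\Delta$ in \eqref{eq:Delta}. Here
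\[
\chi=w(1)\one\{Y>q,\ \ip{B'}X<1+t\}-w(-1)\one\{Y\le q,\ \ip{-B'}X<1-t\}.
\]
We evaluate $\Delta$ with all fitted parameters held fixed. The uniform bounds \eqref{eq:E1} and \eqref{eq:E2} give
\[
|\Delta_n-\Delta|\le\delta\|A\|_\Sigma\big(\|A\|_\Sigma+2\|B'\|_\Sigma+4\lambda\big)\le4\delta\|A\|_\Sigma(\|B\|_\Sigma+\lambda).
\]
In (a), \eqref{eq:mode} gives $\Delta=\|A\|_\Sigma^2$. In (b), \eqref{eq:growth} and $s\le2\|B\|_\Sigma$ give $\Delta\ge\|A\|_\Sigma^2/2$. Hence
\begin{equation}\label{eq:abs}
\|B-B'\|_\Sigma\le8\delta(\|B\|_\Sigma+\lambda),
\end{equation}
which proves (a) and (b).

For (c), apply Lemma~\ref{lem:signal} with $\mathcal K=\cR_m$. Global minimizers satisfy its hypothesis. So does the first update from the spectral start, and later updates do not increase $L_n$. If $\gamma_q^*\ge4\delta$, then \eqref{eq:E3} gives $\gamma\ge(\gamma_q^*-\delta)/\sqrt{1+\delta}\ge\gamma_q^*/2$. Thus $\lambda/s\le8(1+\lambda)/\gamma_q^*$.
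\end{proof}

Part (a) applies to the unmodified PSMM, with any start, any stopping rule and data-dependent cut points. The quantity $s$ in the bound is observable. The theorem also controls the aggregation step of \citet{lee2023}.

\begin{cor}\label{cor:bic}
Assume the conditions of Theorem~\ref{thm:sample}(a), with the eigenvalues of $\Sigma_1,\Sigma_2$ bounded away from zero and infinity. Fix $\lambda$ and $H$, and let $d=o(n)$. In the original coordinates, let $u^1,\dots,u^H$ be row updates from unit vectors at $H$ cut points. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\hat U_n=\sum_hu^h(u^h)^T$.

If $1/\mu_{r_1}=O_p(1)$, then the leading $r_1$-dimensional eigenspace of $\hat U_n$ is within $O_p(\sqrt{d/n})$ of $\spn(U)$. If also $d=o(\sqrt n)$, then the maximizer of the criterion $\mathrm{BIC}(k)=\sum_{j\le k}\mu_j-k\mu_1n^{-1/2}$ equals $r_1$ with probability tending to one.
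\end{cor}

\begin{proof}
Comparing an update with $(0,t)$ and using \eqref{eq:two} gives $s^2\le2\sqrt2\lambda s$. Hence $\mu_1=O_p(1)$, and \eqref{eq:abs} shows that $b=\|(I-P)\hat U_n(I-P)\|=O_p(d/n)$. The leading eigenprojection $\hat P$ satisfies $\hat U_n\succeq\mu_{r_1}\hat P$, so $\|\hat P-P\|^2\le b/\mu_{r_1}$. Also $\mu_{r_1+1}\le b$. When $d=o(\sqrt n)$, it follows that $\mu_{r_1}>\mu_1n^{-1/2}>\mu_{r_1+1}$ with probability tending to one.
\end{proof}

\subsection{Determining the structural dimension by deflation}\label{sec:rank}

The global minimizers can miss part of the central subspace even in a linear model. Let $Y=2X_{11}+X_{22}+\varepsilon$, where $\varepsilon$ and the entries of $X$ are independent standard normal, and let $w\equiv1$. Fix $q$, $t$ and $s=\|B\|_F>0$. Then $L$ depends on $B$ only through $\E[\one\{Y>q\}h(Z)]$, where $Z=\ip BX/s$ and
\[
h(z)=\{1-sz+t\}_+-\{1+sz-t\}_+.
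\]
The derivative of this expectation in $\operatorname{Corr}(Y,Z)$ is a positive multiple of $\E\{h'(Z)\mid Y=q\}<0$. So for every $q$, every nonzero minimizer maximizes the correlation and is a multiple of $e_1e_1^T$. The direction $e_2$ is never found. For $Y=X_{11}+X_{22}+\varepsilon$ and $q=0$, the same argument gives a whole circle of minimizers.

We repair this by deflation, as in principal component analysis. Fix a threshold $\tau>0$.
\begin{enumerate}
\item[Step 1.] Compute the flip-flop estimates and set $j=1$.
\item[Step 2.] Let $\mathcal E_j=\{u:\hat u_l^T\hat\Sigma_1u=0\text{ for all }l<j\}$, and compute
\[
\gamma_j=\max\{u^T\hat M_qv:q\in\R,\ u\in\mathcal E_j,\ \|uv^T\|_n\le1\}.
\]
If $\gamma_j\le\tau$, return $\hat r_1=j-1$ and $\spn(\hat u_1,\dots,\hat u_{j-1})$.
\item[Step 3.] Use the maximizing $q$ and balanced weights. Starting from the maximizing $v$, alternate row updates restricted to $\mathcal E_j$ with column updates. Stop after any row update.
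\item[Step 4.] Scale the resulting $u$ to a vector $\hat u_j$ with $\hat u_j^T\hat\Sigma_1\hat u_j=1$. Increase $j$ and return to Step~2.
\end{enumerate}
A round needs at most $n$ singular value decompositions and as little as one convex quadratic program. Let $\hat P$ be the orthogonal projection onto the output. The same procedure applied to columns gives $\hat r_2$ and $\hat Q$.

Let $(U,V)$ now span the central subspace, and define
\[
\sigma_1=\min_{u\in\spn(U),\,\|u\|=1}\ \sup_q\|M_q^Tu\|,\qquad
\sigma_2=\min_{v\in\spn(V),\,\|v\|=1}\ \sup_q\|M_qv\|.
\]
Both are at most $1$. We have $\sigma_1>0$ exactly when no nonzero $u\in\spn(U)$ has $u^T\E(X\mid Y)=0$ almost surely. This is the usual coverage condition of inverse regression, and it holds in both examples above.

\begin{thm}\label{thm:deflate}
Let $X$ be standardized. Assume \eqref{eq:tail}, the first identity in \eqref{eq:mode}, and $1\le r_1\le r$. There is $C=C(\kappa,\lambda,r)$ such that if $C\epsilon\le\tau\le\sigma_1/4$, then with probability at least $1-e^{-x}$,
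\[
\hat r_1=r_1\qquad\text{and}\qquad\|\hat P-P\|_F\le\frac C{\sigma_1}\sqrt{\frac{d_1+d_2+x}n}.
\]
\end{thm}

\begin{proof}
For large $C$ we have $\delta\le\sigma_1/4$. The $\gamma_j$ are nonincreasing, and at most $\sqrt2$ by \eqref{eq:two}. Unit vectors for $\hat\Sigma_1$ or $\hat\Sigma_2$ have Euclidean norm in $[1/2,2]$. Put $\zeta_j=\|(I-P)\hat u_j\|$. We claim that each completed round $j\le r+1$ satisfies
\begin{equation}\label{eq:claim}
\gamma_j\zeta_j\le C_1\delta,\qquad C_1=C_1(\lambda,r).
\end{equation}

Let $(u,t)$ be the last row update of round $j$, taken from $v$ with $v^T\hat\Sigma_2v=1$. Write $u=s\hat u_j$ and $f_i=u^T(X_i-\bar X)v-t$. Lemma~\ref{lem:signal}, applied to the rank-one matrices with left factor in $\mathcal E_j$, gives
\begin{equation}\label{eq:s}
\lambda\gamma_j/\{4(1+\lambda)\}\le s\le\lambda\gamma_j.
\end{equation}
The optimality conditions provide $\alpha_i\in[0,1]$, equal to $1$ if $\tilde Y_if_i<1$ and to $0$ if $\tilde Y_if_i>1$, such that $\E_n(w\alpha\tilde Y)=0$ and
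\begin{equation}\label{eq:kkt}
2\hat\Sigma_1u=\lambda g-\lambda\sum_{l<j}(\hat u_l^Tg)\hat\Sigma_1\hat u_l,\qquad g=\E_n\{w\alpha\tilde Y(X-\bar X)v\}.
\end{equation}

We first bound $g$ in the direction $a=(I-P)u$. Let $f_i'=f_i-a^TX_iv$, which equals $(Pu)^TX_iv$ minus a constant, and let $\alpha_i'=\one\{\tilde Y_if_i'<1\}$. Monotonicity of subgradients gives $(\alpha_i-\alpha_i')\tilde Y_i(f_i-f_i')\le0$. Hence, by \eqref{eq:mode} and \eqref{eq:E2},
\begin{equation}\label{eq:ag}
a^Tg=\E_n(w\alpha\tilde Ya^TXv)\le\E_n(w\alpha'\tilde Ya^TXv)\le8\delta\|a\|.
\end{equation}

Next we bound the multipliers in \eqref{eq:kkt}. Put $\beta_i=1-\alpha_i$. Balance gives $\E_n(w\beta\tilde Y)=0$, so the two classes contribute equally to $\E_n(w\beta)$. Consider class $1$ if $t\ge0$ and class $-1$ if $t<0$. In that class, $\beta_i>0$ forces $|u^T(X_i-\bar X)v|\ge1$. Therefore
\[
\E_n(w\beta)\le4S_n(uv^T,uv^T)\le8s^2,\qquad \E_n(w^2\beta^2)\le16s^2.
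\]
Now $g=\hat M_qv-\E_n\{w\beta\tilde Y(X-\bar X)v\}$, and $|\hat u_l^T\hat M_qv|\le\gamma_l$ because $\hat u_l\in\mathcal E_l$. By the Cauchy--Schwarz inequality, \eqref{eq:two} and \eqref{eq:s},
\begin{equation}\label{eq:mult}
|\hat u_l^Tg|\le\gamma_l+4\sqrt2\,s\le(1+6\lambda)\gamma_l\qquad(l<j).
\end{equation}

We have $\|a\|=s\zeta_j$. Since $\|\hat\Sigma_1-I\|\le\delta$,
\[
a^T\hat\Sigma_1u\ge\|a\|\,s(\zeta_j-2\delta),\qquad |a^T\hat\Sigma_1\hat u_l|\le\|a\|(\zeta_l+2\delta).
\]
Multiply \eqref{eq:kkt} by $a^T$ and use \eqref{eq:s}, \eqref{eq:ag} and \eqref{eq:mult}. The result, which is trivial if $a=0$, is
\[
\gamma_j(\zeta_j-2\delta)\le2(1+\lambda)\Big\{8\delta+(1+6\lambda)\sum_{l<j}\gamma_l(\zeta_l+2\delta)\Big\}.
\]
Induction on $j$ proves \eqref{eq:claim}.

For $j\le r_1$, the space $\mathcal E_j$ contains a nonzero vector of $\spn(U)$. By \eqref{eq:E3},
\[
\gamma_j\ge(\sigma_1-\delta)/(1+\delta)\ge\sigma_1/2>\tau.
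\]
So at least $r_1$ rounds are completed, and $\zeta_j\le2C_1\delta/\sigma_1$ in each of the first $r_1$.

Suppose round $r_1+1$ were also completed. Then some $z=\sum_{j\le r_1+1}b_j\hat u_j$ with $\|b\|=1$ would have $Pz=0$. By \eqref{eq:claim},
\[
1/2\le\|z\|\le\sqrt{r+1}\,C_1\delta/\tau,
\]
which is false for large $C$. Thus $\hat r_1=r_1$. Finally, the matrix $(\hat u_1,\dots,\hat u_{r_1})$ has singular values at least $1/2$, so
\[
\|\hat P-P\|_F^2=2\|(I-P)\hat P\|_F^2\le8\sum_{j\le r_1}\zeta_j^2\le32rC_1^2\delta^2/\sigma_1^2.\qedhere
\]
\end{proof}

If $d=o(n)$ and $\sigma_1$ is bounded away from zero, the choice $\tau=(d/n)^{1/4}$ therefore selects the dimension consistently and attains the rate $\sqrt{d/n}$.

\subsection{Minimax optimality}

Fix $\kappa\ge2$ and $r\ge1$. Let $\mathcal P_\sigma$ be the class of laws that satisfy mode-wise linearity at the central subspace and \eqref{eq:tail} after standardization, with $1\le r_1,r_2\le r$ and $\min(\sigma_1,\sigma_2)\ge\sigma$.

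\begin{thm}\label{thm:minimax}
Let $d_1,d_2\ge2$ and $0<\sigma\le1/2$. Up to constants depending only on $(\kappa,r)$,
\[
\inf_{\hat P,\hat Q}\sup_{\mathcal P_\sigma}\E\|\hat Q\otimes\hat P-Q\otimes P\|_F\asymp\min\Big\{1,\ \frac1\sigma\sqrt{\frac{d_1+d_2}n}\Big\}.
\]
If $n\ge Cd/\sigma^2$, then moreover
\[
\inf_{\hat P}\sup_{\mathcal P_\sigma}\E\|\hat P-P\|_F\asymp\frac1\sigma\sqrt{\frac{d_1}n},\qquad
\inf_{\hat Q}\sup_{\mathcal P_\sigma}\E\|\hat Q-Q\|_F\asymp\frac1\sigma\sqrt{\frac{d_2}n}.
\]
For any fixed $\lambda$, the deflated PSMM with one sample split attains these rates, with constants also depending on $\lambda$.
\end{thm}

\begin{proof}
\emph{Upper bounds.} Take $\tau=\sigma/8$ and allow at most $r$ rounds, so that all losses are bounded. We may assume $n\ge Cd/\sigma^2$. Let $0\le x\le cn\sigma^2$. By Theorem~\ref{thm:deflate}, the first half of the sample gives $\hat r_2=r_2$ and $\|\hat Q-Q\|\le1/2$ with probability at least $1-e^{-x}$.

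Let $\hat V$ be a basis of the estimated column space, and run the row procedure on $X\hat V$ in the second half. By equivariance we may take $\hat V$ orthonormal. Given the first half, $X\hat V$ is standardized and satisfies \eqref{eq:tail} and the first identity in \eqref{eq:mode}. The second identity for $X$ gives $M_q=M_qQ$, so $\|\hat V^TM_q^Tu\|\ge\|M_q^Tu\|/2$. The row signal of $X\hat V$ is thus at least $\sigma/2$. Theorem~\ref{thm:deflate} now gives
\[
\|\hat P-P\|_F\le C\sigma^{-1}\sqrt{(d_1+r+x)/n}
\]
with overall probability at least $1-2e^{-x}$. Integrating over $x$, and using $e^{-cn\sigma^2}\le C(n\sigma^2)^{-1/2}$, proves the row bound. Columns are symmetric. The joint loss is at most $\sqrt r\,(\|\hat P-P\|_F+\|\hat Q-Q\|_F)$.

\emph{Lower bounds.} We use Assouad's method. Let $k=d_1-1$, $\theta=\sigma\sqrt{\pi/2}$ and $h^2=\min\{1/(4k),1/(8n\theta^2)\}$. For $\omega\in\{-1,1\}^k$, put
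\[
u_\omega=(\sqrt{1-kh^2},\,h\omega^T)^T,\qquad Y=\theta u_\omega^TXe_1+\sqrt{1-\theta^2}\,\varepsilon,
\]
where $\varepsilon$ and the entries of $X$ are independent standard normal. Then $M_0=\sigma u_\omega e_1^T$, so these laws belong to $\mathcal P_\sigma$.

Since $\theta^2<1/2$, flipping one sign changes the law of the sample by a Kullback--Leibler divergence of at most $4n\theta^2h^2\le1/2$. By Pinsker's inequality, under a uniform prior any estimator gets each sign wrong with probability at least $1/4$. The entry $P_{j+1,1}$ has sign $\omega_j$ and modulus at least $h/2$. A matrix with $\ell$ of these signs wrong is at Frobenius distance at least $h\sqrt\ell/2\ge h\ell/(2\sqrt k)$ from $P$. The risk is therefore at least
\[
h\sqrt k/8\ge c\min\{1,\sigma^{-1}\sqrt{d_1/n}\}.
\]
Here $P$ is the leading block of $Q\otimes P$, so the same bound holds for the joint loss. Exchanging rows and columns completes the proof.
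\end{proof}

\section{Extension to higher order tensors}\label{sec:tensor}

Let $X\in\R^{d_1\times\cdots\times d_K}$, with $Y\indep X\mid X\times_1U_1^T\cdots\times_KU_K^T$. Now $\cR_1$ consists of the outer products $u_1\circ\cdots\circ u_K$, and $\cW=\bigotimes_k\spn(U_k)$. Let $P_k$ project onto $\spn(U_k)$. For standardized $X$, mode-wise linearity means that $\E(X\mid X\times_kP_k)=X\times_kP_k$ for each $k$.

In the definitions of the row update, the deflation and $\sigma_1$, the vector $v$ is replaced by a rank-one tensor in the other modes. In particular, $\|M_q^Tu\|$ becomes the maximum of $\ip{M_q}{u\circ v}$ over such $v$ of unit norm. Condition \eqref{eq:tail} is imposed on unit rank-one tensors.

\begin{thm}\label{thm:tensor}
\begin{enumerate}
\item[(a)] Let $2\le r<\min_kd_k$. Property (a) of Theorem~\ref{thm:iff} holds if and only if the covariance is a Kronecker product of $K$ factors and linearity holds at every tuple $(U_1,\dots,U_K)$ with $r$ columns each.
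\item[(b)] Let $X$ be standardized, $m=1$ and $d=\sum_kd_k$. Theorems~\ref{thm:sample} and~\ref{thm:deflate} hold with $d$ in place of $d_1+d_2$ and constants also depending on $K$, where Theorem~\ref{thm:sample}(b) is read under linearity with $\rho=0$. Over the corresponding class $\mathcal P_\sigma$, the minimax rate for the loss $\max_k\|\hat P_k-P_k\|_F$ is $\min\{1,\sigma^{-1}\sqrt{d/n}\}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For sufficiency, standardize. Then $\Pi=\bigotimes_kP_k$ preserves $\cR_1$, and the proof of Theorem~\ref{thm:pair} applies with $\rho=0$.

For necessity, Steps~1 and~2 of the proof of Theorem~\ref{thm:iff} are unchanged. In Step~3, unfold along mode~1 and let $v$ be rank one. Tangent vectors still have the form $u'v^T+uv'^T$, so again $\Pi(av^T)=(P_va)v^T$. Changing one factor of $v$ at a time shows that $P_v$ does not depend on $v$. The factors of any two rank-one tensors $v,v'$ lie in some tuple of subspaces, since $r\ge2$. As before, the covariance is therefore the Kronecker product of $\Sigma_1$ and an operator on the other modes.

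The same holds in each mode. After we transform each mode $k$ by $\Sigma_k^{-1/2}$, the covariance commutes with all operators that act on a single mode. These generate the full matrix algebra, so the transformed covariance is a multiple of the identity.

(b) Apart from rank-one tensors, Lemma~\ref{lem:uniform} is applied only to
\[
B-\Pi B=\sum_{k=1}^KP_1u_1\circ\cdots\circ P_{k-1}u_{k-1}\circ(I-P_k)u_k\circ u_{k+1}\circ\cdots\circ u_K.
\]
The summands are orthogonal and of rank at most one, so this expansion replaces the singular value decomposition. The rest of that proof uses $1/(4K)$-nets and polynomials of degree $K$ in $d+1$ parameters.

In a flip-flop update of mode $k$, the number $u^T\hat\Sigma_ku$ is a positive combination of sample variances of rank-one functionals. By \eqref{eq:E1},
\[
\|\hat\Sigma_k/c_k-I\|\le\delta,\qquad c_k=\prod_{l\ne k}\tr(\hat\Sigma_l^{-1})/d_l,
\]
where $c_k$ is computed from the current factors. The last update in a pass gives $\prod_kc_k=1+O(\delta)$. Hence Lemma~\ref{lem:flip} holds with a constant depending on $K$. After enlarging $C_0$, every Kronecker product of the rescaled factors is within $\delta$ of the identity.

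With these bounds, the proofs of Lemma~\ref{lem:signal} and Theorems~\ref{thm:sample} and~\ref{thm:deflate} apply to each unfolding, with $v$ restricted to rank one. Integrating the tail bound gives the minimax upper bound. The lower bound follows from the construction in Theorem~\ref{thm:minimax}, with $u_\omega$ in the largest mode and $e_1$ in all the others.
\end{proof}

\section{Conclusion and discussion}\label{sec:disc}

We have identified the predictors for which the PSMM is unbiased in all regressions of a given structural dimension, and shown that unbiasedness then holds at every update. The same comparison of a fit with its projection gives finite-sample bounds without any curvature assumption. With deflation it gives the structural dimensions and the minimax rate.

Some limits remain. Our rates are sharp in $n$, the ambient dimensions and $\sigma$, but the constant in Theorem~\ref{thm:deflate} grows exponentially in $r$, and we do not claim that its dependence on $r$ or $\lambda$ is optimal. The coverage condition excludes links that are symmetric about the origin when the predictor is symmetric, as it does for sliced inverse regression. Theorem~\ref{thm:sample}(b) concerns global minimizers, which we do not claim to compute. Finally, for $K\ge3$ the spectral start is a best rank-one approximation, which is NP-hard in general \citep{hillar2013}. Our polynomial-time guarantee is therefore for matrices, although the bound of Theorem~\ref{thm:sample}(a) holds for tensor iterates from any start.

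\end{document}
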